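# Web Transparency at Any Targeting Intensity: The Cost of Identification from Independent Accounts

Claude

*Autonomous unpublished manuscript*

Ducoffe, Lécuyer, Chaintreau and Geambasu showed that a monotone targeting formula with $s$ terms of width $w$ over $N$ inputs can be identified from $O(\ln N)$ noisy observations. Their algorithm takes $O(N^{s+w}\ln N)$ operations. It also needs a small ratio $p_{\rm out}/p_{\rm in}$, where these two probabilities bound how often untargeted and targeted accounts receive the output.

We remove the condition on the ratio and lower the exponent. For any known $p_{\rm out}<p_{\rm in}$, we identify the formula from $O(\ln N)$ independent random accounts, populated at several rates, in $O(N^{\kappa}\ln N)$ operations, where
$$\kappa\le\min\Big\{s,\ w,\ 2\log_2\frac{8s}{p_{\rm in}-p_{\rm out}}\Big\}.$$
The hidden constants depend on $s,w,p_{\rm in},p_{\rm out}$. The exponent $\kappa$ is exactly optimal for statistical query algorithms that use a fixed finite set of rates. For fixed $0<p_{\rm out}<p_{\rm in}<1$ it has order $\min\{w,\ln 2s\}$, while such algorithms need exponent $\Omega(\min\{s,w\})$ if they use only one rate.

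## 1. QUICK OVERVIEW

**A primer on identifying targeting.**

Tools such as XRay [14] and Sunlight [15] fill test accounts with random inputs and record which accounts receive a given ad. Ducoffe et al. [11] proved the guarantee quoted above for ads aimed at combinations of inputs. Their model only bounds the probability of receiving the ad. Within those bounds, a platform can cancel the correlations that an auditor looks for, and can create misleading ones.

Three lines of work come closest to ours.

1. *Designed accounts.* When the auditor coordinates the contents of many accounts, monotone formulas can be learned in time nearly linear in $N$ [2], and there are polynomial-time designs that tolerate errors [1]. These methods do not apply to independent random accounts.

2. *Random accounts without noise.* Arpe and Mossel [4] learn functions of few inputs in polynomial time by sampling at several rates. They need the same function to answer at every rate. In our model the platform can estimate the rate from the account and adjust its noise.

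3. *Adversarial noise at one rate.* Dachman-Soled et al. [8] characterize agnostic learning by the $\ell_1$ distance to functions with no low-degree correlations. We need pointwise control of the noise, at every rate the auditor might use.

**Our new findings.**

We determine the optimal exponent of $N$ for statistical query algorithms on independent accounts, at every targeting intensity, and attain it with logarithmically many observations. At a fixed intensity, the dependence of the exponent on $s$ falls from linear to logarithmic.

The reason is that every formula has a rate at which the expected number of satisfied terms is about one half. At that rate the output must correlate with some term, and that term is close to a polynomial of logarithmic degree.

## 2. PROBLEM FORMULATION & RESULTS

An account is a vector $x\in\{0,1\}^N$. Write $x_T=\prod_{i\in T}x_i$. Let $\mathcal F$ be the class of formulas $f=\bigvee_T x_T$ with at most $s$ terms, each nonempty and of size at most $w$. We take no term to contain another, and write $V(f)$ for their union. The formula $f=0$ means that the output is untargeted. *Detection* decides whether $f=0$, and *identification* returns $f$.

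**Experiments and outcome properties.**

Fix $0\le p_{\rm out}<p_{\rm in}\le1$, and put $\gamma=p_{\rm in}-p_{\rm out}$ and $\theta=(p_{\rm in}+p_{\rm out})/2$. A function $g$ with values in $[0,1]$ is *admissible* for $f$ if $g\ge p_{\rm in}$ where $f=1$ and $g\le p_{\rm out}$ where $f=0$. Equivalently,
$$(g-\theta)(2f-1)\ge\gamma/2. \tag{1}$$

We read the oracle axiom of [11] as holding for each account. The $j$th account $x^j$ yields the outcome $y_j=1$ with probability $g_j(x^j)$, and $y_j=0$ otherwise. The admissible function $g_j$ may involve all $N$ inputs, and may be chosen in view of earlier accounts and outcomes. The oracle is *stationary* if all $g_j$ equal one fixed $g$.

Our algorithms are given $s,w,p_{\rm in},p_{\rm out}$. Knowing only the ratio $\rho=p_{\rm out}/p_{\rm in}$ would not suffice, since $\rho^{2-x_1-x_2}$ fits both $x_1\vee x_2$ and $x_1x_2$ with that ratio. Unless displayed, the dependence on these four parameters is hidden in our counts of observations, operations and queries. We assume $N\ge2sw$ and $0<\varepsilon<1$.

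An account has *rate* $\alpha$ if it contains each input independently with probability $\alpha$. Call this law $\mu_\alpha$. An *independent design* draws its accounts independently, at rates fixed in advance. The functions
$$\phi_S(x)=\prod_{i\in S}\frac{x_i-\alpha}{\sqrt{\alpha(1-\alpha)}}$$
form an orthonormal basis under $\mu_\alpha$, and we write $\hat g(S)=\mathbb E_\alpha[g\phi_S]$.

**Concealment.**

Call $g$ *$d$-flat* at $\alpha$ if $\hat g(S)=0$ whenever $1\le|S|\le d$. Equivalently, $g$ has zero covariance with every polynomial of degree at most $d$. A nonzero $f$ is *$d$-concealable* at $\alpha$ if some admissible $g$ on $\{0,1\}^{V(f)}$ is $d$-flat at $\alpha$.

For a nonempty set $R\subseteq(0,1)$ of permitted rates, let $\kappa_R$ be the least $d$ such that no nonzero $f\in\mathcal F$ is $d$-concealable at every rate in $R$. Then $1\le\kappa_R\le sw$, and $\kappa_R$ does not depend on $N$. Write $\kappa$ when $R=(0,1)$, and $\kappa_\alpha$ when $R=\{\alpha\}$.

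Detection, which takes $O(N^s\ln(N/\varepsilon))$ operations in [11], becomes elementary once the rate can be chosen.

**THEOREM 1.** *For any $p_{\rm out}<p_{\rm in}$, an independent design solves detection with probability at least $1-\varepsilon/N$, using $O(\gamma^{-2}\ln(N/\varepsilon))$ observations and as many operations on their outcomes.*

Our main result consists of the next three theorems.

**THEOREM 2.** *For any $p_{\rm out}<p_{\rm in}$ and any $R$, an independent design with a fixed finite set of rates from $R$ identifies every $f\in\mathcal F$ with probability at least $1-\varepsilon/N$. It uses $O(\ln(N/\varepsilon))$ observations and $O(N^{\kappa_R}\ln(N/\varepsilon))$ operations.*

*Explicitly, the rates $j/(2sw)$ for $0<j<2sw$ achieve the exponent $\min\{w,\lfloor2\log_2(8s/\gamma)\rfloor\}$ with $(s+w)^{O(s+w)}\gamma^{-2}\ln(N/\varepsilon)$ observations.*

A *statistical query* [12] names a rate $\alpha$ and a function $q(x,y)\in[-1,1]$. It receives an arbitrary value within a tolerance $\tau$ of $\mathbb E\,q(x,y)$, where $x\sim\mu_\alpha$ and $y$ is its outcome. The algorithm of Theorem 2 can be run with $O(N^{\kappa_R})$ such queries of constant tolerance.

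**THEOREM 3.** *Fix a finite set $A\subseteq R$. Suppose an algorithm makes at most $Q$ statistical queries of tolerance $\tau$, at rates in $A$, and identifies every $f\in\mathcal F$ with probability at least $2/3$ against every stationary oracle. Then $Q/\tau^2=\Omega(N^{\kappa_R})$.*

**THEOREM 4.** *Let $\Lambda=\min\{s,w,\sqrt{w\ln 2s}\}$.*

*(a) Strong targeting. If $p_{\rm out}/p_{\rm in}\le1/(e\,w\,s^w)$, then $\kappa=\kappa_\alpha=1$ for $\alpha=w/((w+1)s)$.*

*(b) Fixed intensity. Always $\kappa\le\min\{s,w,2\log_2(8s/\gamma)\}$. If $b=\min\{w,\lfloor\log_2s\rfloor\}$ satisfies*
$$\min\{p_{\rm out},\,1-p_{\rm in}\}\ge2e^{-b/60}, \tag{2}$$
*then $\kappa>b/200$. Hence $\kappa=\Theta(\min\{w,\ln 2s\})$ for fixed $0<p_{\rm out}<p_{\rm in}<1$.*

*(c) Faint targeting. There are absolute constants $c,C>0$ such that always $\kappa\le C\Lambda$, and $\kappa\ge c\Lambda$ once $\gamma$ is small enough in terms of $s,w,\theta$.*

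*(d) One rate. For every $\alpha$, $\kappa_\alpha\le\max\{s,w\}$. If $p_{\rm out}/p_{\rm in}\ge\alpha/(1-\alpha)$, then $\kappa_\alpha\ge w$. If (2) holds with $b=\min\{s,w\}$, then $\kappa_\alpha>b/200$ for every $\alpha$.*

Thus even at one prescribed rate, the condition on the ratio disappears and $s+w$ drops to $\max\{s,w\}$. For $s=w$ and fixed $0<p_{\rm out}<p_{\rm in}<1$, varying the rate lowers the exponent from $\Theta(s)$ to $\Theta(\ln 2s)$.

As a complement, a known technique shows that correlating accounts in pairs is enough to escape Theorem 3.

**THEOREM 5.** *For any $p_{\rm out}<p_{\rm in}$ and any stationary oracle, $O(\ln(N/\varepsilon))$ independent pairs of correlated accounts, each account of rate $1/2$, identify $f\in\mathcal F$ with probability at least $1-\varepsilon/N$ in $O(N\ln(N/\varepsilon))$ operations.*

We prove no lower bound outside the statistical query model. We also leave open the exact dependence of $\kappa$ on $\gamma$ between the regimes of Theorem 4.

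## 3. ALGORITHMS

**Proof of Theorem 1.** Use the rate $\alpha=1-\gamma/(4w)$. If $f\ne0$, each outcome has conditional mean, given the past, at least $p_{\rm in}\alpha^w\ge\theta+\gamma/4$. If $f=0$, this mean is at most $\theta-\gamma/2$. Compare the average outcome with $\theta$ and apply the Azuma–Hoeffding inequality. ∎

**From one correlation to the whole formula.**

Let $A$ be a finite set of rates and let $0<\eta\le\gamma/2$. Call $(A,d,\eta)$ *exposing* if each nonzero $f\in\mathcal F$ has a rate in $A$ at which every admissible $g$ on $\{0,1\}^{V(f)}$ satisfies
$$\max_{1\le|S|\le d}|\hat g(S)|\ge\eta.$$

**LEMMA 1.** *Let $(A,d,\eta)$ be exposing. Put $\lambda=\min_{\alpha\in A}\min\{\alpha,1-\alpha\}$, $\ell=s+w+d$ and $\tau=\eta\lambda^{s+w}/3$. Then $f$ can be identified with probability at least $1-\varepsilon/N$ in $O(N^d\ln(N/\varepsilon))$ operations, from*
$$n=O\big(\lambda^{-2\ell}\tau^{-2}(\ell+sw)\ln(|A|N/\varepsilon)\big)$$
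*independent accounts at each rate of $A$. The constant in the bound on $n$ is absolute.*

*Proof.* For a function $q$ of the account, let $\langle q\rangle_\alpha$ be the average of $(y_j-\theta)q(x^j)$ over the accounts of rate $\alpha$. The algorithm is as follows.

1. Start with $J=\emptyset$.
2. Perform $sw$ rounds. In each, compute $\langle\phi_S\rangle_\alpha$ for all $\alpha\in A$ and all $S$ with $1\le|S|\le\ell$ and $|S\setminus J|\le d$. Then add to $J$ the inputs of every tested $S$ with $|\langle\phi_S\rangle_\alpha|\ge2\tau$. Abort if $|J|>\ell|A|/\tau^2$.
3. Fix any $\alpha\in A$. Return the $h\in\mathcal F$ with $V(h)\subseteq J$ that maximizes $\langle h\rangle_\alpha$.

The size of $J$ is bounded independently of $N$. So each round tests $O(N^d)$ sets and Step 3 compares $O(1)$ formulas, which gives the operation count.

*The estimates are accurate.* Let $G_\alpha$ be the average of the functions $g_j$ used at rate $\alpha$. It is admissible for $f$. For a fixed $q$ with $|q|\le\lambda^{-\ell}$, the quantities
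$$(y_j-\theta)q(x^j)-\mathbb E_\alpha[(g_j-\theta)q]$$
are martingale differences bounded by $2\lambda^{-\ell}$. Apply Azuma–Hoeffding to all $\phi_S$ with $1\le|S|\le\ell$ and to all $h\in\mathcal F$. These are at most $(N+1)^\ell+(N+1)^{sw}$ functions per rate. With probability at least $1-\varepsilon/N$, all of them satisfy
$$\big|\langle q\rangle_\alpha-\mathbb E_\alpha[(G_\alpha-\theta)q]\big|<\tau.$$
The rest of the proof is deterministic on this event.

*The algorithm does not abort.* Every selected set has $|\hat G_\alpha(S)|\ge\tau$ for some $\alpha\in A$. By Parseval's identity there are at most $|A|/\tau^2$ such sets.

*Each round makes progress.* Suppose that a term $T$ of $f$ is not contained in $J$. Fix the inputs of $T\cap J$ to 1. For each term that meets $J\setminus T$, fix one of its inputs in $J\setminus T$ to 0. This defines an assignment $z$ on a set $U\subseteq J$ with $|U|\le s+w$.

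The term $T$ survives this restriction. Every surviving term $T'$ has $T'\cap J\subseteq T$, and so becomes $T'\setminus J$. That set is nonempty, because otherwise $T'\subsetneq T$. The restriction is therefore a nonzero $f'\in\mathcal F$ with $V(f')\subseteq V(f)\setminus J$.

Take the rate $\alpha\in A$ that exposes $f'$. Obtain $g'$ from $G_\alpha$ by fixing $z$ on $U$ and averaging under $\mu_\alpha$ over the inputs outside $U\cup V(f')$. Then $g'$ is admissible for $f'$. So some $S\subseteq V(f')$ with $1\le|S|\le d$ satisfies
$$\eta\le|\hat g'(S)|=\Big|\sum_{B\subseteq U}\hat G_\alpha(B\cup S)\,\phi_B(z)\Big|.$$
Moreover,
$$\sum_{B\subseteq U}|\phi_B(z)|\le\big(1+\sqrt{(1-\lambda)/\lambda}\big)^{|U|}\le\lambda^{-(s+w)}.$$
Hence $|\hat G_\alpha(B\cup S)|\ge3\tau$ for some $B\subseteq U$. The round tests $B\cup S$ and selects it, so $J$ gains an input of $V(f)$. After $sw$ rounds, $V(f)\subseteq J$.

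*Step 3 returns $f$.* Let $h\ne f$, and take an account on which they differ. Keep one satisfied term of the true formula, and one absent input from each term of the false one. These at most $s+w$ coordinates force disagreement, so $\mu_\alpha(f\ne h)\ge\lambda^{s+w}$. By (1),
$$\mathbb E_\alpha[(G_\alpha-\theta)(f-h)]\ge\tfrac{\gamma}{2}\lambda^{s+w}>2\tau.$$
Thus $\langle f\rangle_\alpha>\langle h\rangle_\alpha$. ∎

**Choosing the rate.**

**LEMMA 2.** *The following triple is exposing:*
$$A=\Big\{\frac j{2sw}:0<j<2sw\Big\},\qquad d=\min\Big\{w,\Big\lfloor2\log_2\frac{8s}\gamma\Big\rfloor\Big\},\qquad \eta=\frac{\gamma}{16s\,2^{w/2}}.$$

*Proof.* Let $f\ne0$, and let $m(\alpha)=\sum_T\alpha^{|T|}$ be the expected number of satisfied terms. We have $m(0)=0$, $m(1)\ge1$ and $0\le m'\le sw$. So $m$ grows by at most $1/2$ between grid points, and some $\alpha\in A$ has $m(\alpha)\in[1/4,3/4]$.

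At this rate, $P=\sum_Tx_T-m(\alpha)$ has mean zero and satisfies $(2f-1)P\ge1/4$. For any admissible $g$, (1) gives
$$\sum_T\operatorname{Cov}_\alpha(g,x_T)=\mathbb E_\alpha[(g-\theta)P]\ge\gamma/8.$$
Some term $T$ therefore satisfies
$$\sum_{\emptyset\ne S\subseteq T}\hat g(S)\,\widehat{x_T}(S)\ge\frac\gamma{8s}. \tag{3}$$

Since $x_i=\alpha+\sqrt{\alpha(1-\alpha)}\,\phi_{\{i\}}$, we have
$$\sum_S2^{|S|}\,\widehat{x_T}(S)^2=\big(\alpha^2+2\alpha(1-\alpha)\big)^{|T|}\le1.$$
Also $\operatorname{Var}g\le1/4$. If $d<w$, Cauchy–Schwarz shows that the sets with $|S|>d$ contribute at most $\frac12\,2^{-(d+1)/2}\le\gamma/(16s)$ to (3). If $d=w$, there are no such sets.

The sets with $1\le|S|\le d$ thus contribute at least $\gamma/(16s)$. As $\sum_S|\widehat{x_T}(S)|\le2^{w/2}$, one of them has $|\hat g(S)|\ge\eta$. ∎

**Proof of Theorem 2.** Lemmas 1 and 2 give the explicit statement.

For the general one, note that $\mathcal F$ has a bounded number of members up to renaming inputs. For each nonzero one, choose a rate in $R$ at which it is not $\kappa_R$-concealable, and let $A$ collect these rates. At the chosen rate, $\max_{1\le|S|\le\kappa_R}|\hat g(S)|$ is continuous and positive on the compact set of admissible $g$. Hence $(A,\kappa_R,\eta)$ is exposing for some $\eta>0$ independent of $N$, and Lemma 1 applies. ∎

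**Proof of Theorem 5.** Draw $x$ uniformly, and draw a uniform subset $B$ of the inputs. Obtain $x'$ from $x$ by redrawing the inputs in $B$. The two outcomes satisfy $\mathbb E[yy'\mid B]=\sum_{S\cap B=\emptyset}\hat g(S)^2$. Therefore
$$I_i:=\mathbb E\big[yy'(1-2\cdot\mathbf 1_{i\in B})\big]=\sum_{S\ni i}2^{-|S|}\hat g(S)^2,\qquad \sum_iI_i\le\tfrac12 .$$

Let $V=V(f)$ and $i\in V$. The average of $g$ over the inputs outside $V$ is admissible, so it changes by at least $\gamma$ along some edge in direction $i$. It follows that
$$\sum_{i\in S\subseteq V}\hat g(S)^2\ge2^{-(|V|-1)}\gamma^2/4.$$
Thus $I_i\ge3\tau$, where $\tau=\gamma^24^{-sw}/6$.

With $O(\ln(N/\varepsilon))$ pairs we can estimate every $I_i$ within $\tau$, except with probability $\varepsilon/(2N)$. The inputs whose estimate is at least $2\tau$ then form a set $J\supseteq V$ of size at most $1/(2\tau)$. Abort if $J$ is larger. Otherwise run Step 3 of Lemma 1 on the first accounts of the pairs, with failure probability $\varepsilon/(2N)$. ∎

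## 4. LIMITS

**Proof of Theorem 3.** Let $d=\kappa_R$. At least one query is needed, so we may assume $\tau\ge N^{-d/2}$.

By minimality of $d$, some nonzero $f_0\in\mathcal F$, on inputs $1,\dots,k$, has an admissible $(d-1)$-flat function $g_\alpha$ at each $\alpha\in A$. Choose a uniformly random injection $\pi:[k]\to[N]$, and write $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(k)})$. Let $a(x)$ be a rate in $A$ closest to the fraction of inputs present in $x$. Set
$$f_\pi(x)=f_0(x\circ\pi),\qquad g_\pi(x)=g_{a(x)}(x\circ\pi).$$
Then $g_\pi$ is admissible for $f_\pi$ and defines a stationary oracle. Under $\mu_\alpha$ we have $a(x)=\alpha$ except with probability $e^{-\Omega(N)}$.

The *reference answer* to a query $(\alpha,q)$ is the expectation of $q$ when $y$ is independent of $x$ and has mean $\mathbb E_\alpha g_\alpha$. It does not depend on $\pi$. Put $\Delta(x)=q(x,1)-q(x,0)$. Up to an error $e^{-\Omega(N)}$, the true expectation minus the reference answer is
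$$D_\pi=\sum_{S\subseteq[k],\ |S|\ge d}\hat g_\alpha(S)\,\hat\Delta(\pi(S)).$$
Each $\pi(S)$ is a uniform set of its size, $|\Delta|\le2$, and $N\ge2k$. Cauchy–Schwarz and Parseval give
$$\mathbb E_\pi D_\pi^2\le2^{k+2}\Big/\binom Nd.$$
By Markov's inequality, for large $N$ the reference answer violates the tolerance with probability $O(\tau^{-2}N^{-d})$.

Answer each query with its reference answer whenever that is allowed. Fix the coins of the algorithm, and consider its run on reference answers alone. That run does not depend on $\pi$, so it returns $f_\pi$ with probability at most $k/N$. The actual run departs from it with probability $O(Q\tau^{-2}N^{-d})$. Averaging over the coins gives $2/3\le k/N+O(Q\tau^{-2}N^{-d})$. ∎

**Concealment with little noise.**

Let $F_{a,b}$ be the formula with $a$ disjoint terms of $b$ inputs each.

**LEMMA 3.** *Let $\lambda=\min\{\alpha,1-\alpha\}$, $\beta=\alpha^b$ and $\delta=(\alpha+\lambda(1-\alpha))^b$. Define $\xi>0$ by*
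$$\xi^2=(9/\lambda^2)^d\,\delta\cdot a\beta(1-\beta)^{a-1}.$$
*Some function with values in $[0,1]$ is $d$-flat at $\alpha$ and lies within $2\xi$ of $F_{a,b}$ everywhere. In particular, $F_{a,b}$ is $d$-concealable at $\alpha$ if $\min\{p_{\rm out},1-p_{\rm in}\}\ge2\xi$.*

*Proof.* Write $F=F_{a,b}$. Draw $x\sim\mu_\alpha$. Form $x'$ by keeping each coordinate with probability $\lambda$ and redrawing it otherwise. A given term holds in both accounts with probability $\beta\delta$, and $\beta\le\delta\le1$. Hence
$$\sum_{S\neq\emptyset}\lambda^{|S|}\hat F(S)^2=\operatorname{Cov}(F(x),F(x'))=(1-2\beta+\beta\delta)^a-(1-\beta)^{2a}\le a\beta\delta(1-\beta)^{a-1}.$$
So $\sum_{1\le|S|\le d}\hat F(S)^2$ is at most $\lambda^{-d}$ times the right side.

Hypercontractivity [18, Theorem 10.21] states that $\|P\|_4\le(\sqrt3\,\lambda^{-1/4})^d\|P\|_2$ under $\mu_\alpha$, for every polynomial $P$ of degree at most $d$. Combined with Hölder's inequality $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, this gives $\|P\|_2\le(3/\sqrt\lambda)^d\|P\|_1$. By Cauchy–Schwarz, every such $P$ with mean zero satisfies
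$$|\mathbb E_\alpha[FP]|\le\xi\|P\|_1 .$$

By Hahn–Banach, there is a function $r$ with $|r|\le\xi$ and $\mathbb E_\alpha[rP]=\mathbb E_\alpha[FP]$ for all these $P$. The function $(F-r+\xi)/(1+2\xi)$ has the required properties. ∎

**Concealment with a small gap.**

Let $D(\zeta)$ be the least degree of a polynomial within $\zeta$ of $x_1\cdots x_w$ on all of $\{0,1\}^w$. By [7] (see also [20]),
$$D(\zeta)=\Theta\big(\min\{w,\sqrt{w\ln(1/\zeta)}\}\big)\qquad(0<\zeta\le1/3). \tag{4}$$
The next lemma is an auxiliary bound of Minsky–Papert type [16, 19]. It is used only for the lower bound in Theorem 4(c).

**LEMMA 4.** *There is an absolute constant $c\in(0,1/4]$ such that every nonzero multilinear $P$ with $(2F_{s,w}-1)P\ge0$ has degree at least $c\Lambda$.*

*Proof.* Such a $P$ is not constant, and $\Lambda\le s$. So we may assume that $s$ exceeds a large absolute constant.

*One block.* Let $\Omega=\{0,1\}^w\setminus\{\mathbf1\}$, $D_0=D(1/3)$ and $D_1=D(s^{-1/4})\ge D_0$. A polynomial $p$ of degree below $D(\zeta)$ satisfies $|p(\mathbf1)|\le\zeta^{-1}\max_\Omega|p|$, since otherwise $p/p(\mathbf 1)$ would be a $\zeta$-approximation. By Hahn–Banach there are signed measures $\sigma_0,\sigma_1$ on $\Omega$, with $\|\sigma_0\|_1\le3$ and $\|\sigma_1\|_1\le s^{1/4}$, such that
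$$p(\mathbf1)=\sum_{x\in\Omega}\sigma_i(x)p(x)\qquad\text{whenever }\deg p<D_i. \tag{5}$$

Let $\nu$ be the average of $|\sigma_0|/\|\sigma_0\|_1$, $|\sigma_1|/\|\sigma_1\|_1$ and the uniform law on $\Omega$. Put $u=\sigma_0/\nu-1$ and $v=(\sigma_1-\sigma_0)/\nu$. Then $|u|\le10$ and $|v|\le6s^{1/4}$. Under $\nu$, the function $u$ is orthogonal to constants, and $v$ is orthogonal to all polynomials of degree below $D_0$.

*A correction.* Let $X=(X_1,\dots,X_s)\sim\nu^s$, and write $\bar h=\frac1s\sum_ih(X_i)$. Suppose that $|h|\le B$ with $B\ge1$, that $h$ is orthogonal to degrees below $r$, and that
$$Be^{-s/(64B^2)}\sum_{j<k}\binom sj\le\frac18. \tag{6}$$
We claim that some function $K_h$ on $\Omega^s$ is orthogonal to degrees below $kr$ and satisfies $\bar h+K_h\ge-3/8$.

To see this, set $t=1/(8B^2)$ and
$$G=Be^{-s/(64B^2)}\prod_i\big(1-t\,h(X_i)\big)>0.$$
Where $\bar h\le-1/4$, the logarithm of the product is at least $ts/4-t^2B^2s=s/(64B^2)$, so $G\ge B$. Thus $\bar h+G\ge-1/4$ everywhere.

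Expand the product, and let $K_h$ be the part of $G$ whose terms contain at least $k$ factors $h(X_i)$. By (6), $|G-K_h|\le1/8$. A monomial of degree below $kr$ has degree below $r$ in at least one of any $k$ blocks, so it is orthogonal to $K_h$. This proves the claim.

For large $s$, condition (6) holds for $u$ with $B=10$ and $k=\lceil c's\rceil$, where $c'>0$ is a small absolute constant. It holds for $v$ with $B=6s^{1/4}$ and $k=\lceil\ln s\rceil$.

*Conclusion.* Suppose $\deg P<\min\{c's,\ D_0\ln s,\ D_1\}$. Replacing $X_i$ by $\mathbf1$ makes $P$ nonnegative, so (5) gives
$$\mathbb E\big[P(X)(1+u(X_i)+v(X_i))\big]\ge0.$$
Averaging over $i$ and adding the two orthogonal corrections yields
$$\mathbb E\big[P(X)\,(1+\bar u+K_u+\bar v+K_v)\big]\ge0 .$$
The second factor is at least $1/4$, while $P\le0$ on $\Omega^s$ and $\nu$ has full support. Hence $P$ vanishes on $\Omega^s$. Applying (5) block by block gives $P=0$, a contradiction. By (4), the minimum above is at least a constant times $\Lambda$. ∎

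## 5. TRADEOFFS

We now prove Theorem 4. Suppose that a polynomial $P$ is nonzero on the cube, has mean zero at $\alpha$, and satisfies $(2f-1)P\ge0$. By (1), every admissible $g$ has
$$\operatorname{Cov}_\alpha(g,P)=\mathbb E_\alpha[(g-\theta)P]\ge\tfrac\gamma2\,\mathbb E_\alpha|P|>0. \tag{7}$$
So $f$ is not $(\deg P)$-concealable at $\alpha$.

If $f\ne0$ and $(2f-1)P>0$ everywhere, a rate with mean zero always exists. Indeed, $\mathbb E_\alpha P$ is continuous in $\alpha$, negative at $0$ and positive at $1$.

Below, $H$ is a set of at most $s$ inputs of $V(f)$ that meets every term of $f$.

**(a) Strong targeting.** Let $L=\sum_{i\in H}x_i$. Then $L\ge f$ and $\mathbb E_\alpha L\le s\alpha=w/(w+1)$. For admissible $g$,
$$\operatorname{Cov}_\alpha(g,L)\ge\mathbb E_\alpha[gf]-s\alpha\big(\mathbb E_\alpha[gf]+p_{\rm out}\big)\ge\frac{p_{\rm in}\alpha^w-w\,p_{\rm out}}{w+1}.$$
This is positive because $\alpha^w>1/(es^w)$. So no admissible $g$ is 1-flat.

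**(b) Fixed intensity.** Lemma 2 gives the upper bounds $w$ and $2\log_2(8s/\gamma)$. For the bound $s$, apply (7) to
$$P=\tfrac12-\prod_T\sum_{i\in T}(1-x_i),$$
which has degree at most $s$ and satisfies $(2f-1)P>0$.

For the lower bound we may assume $b\ge200$, since $\kappa\ge1$. Let $d=\lfloor b/200\rfloor$ and $a=2^b$, so that $F_{a,b}\in\mathcal F$. By Lemma 3 and (2), it suffices to show that $\xi^2\le e^{-b/30}$ at every rate.

First let $\alpha\le3/4$. Then $\alpha/3\le\lambda\le\alpha$, and
$$\delta\le(\alpha(2-\alpha))^b\le(2\alpha)^{2d}(15/16)^{b-2d}.$$
The factor $a\beta(1-\beta)^{a-1}$ is a binomial probability, hence at most 1. So, whatever the value of $a$,
$$\xi^2\le324^d(15/16)^{b-2d}\le369^d(15/16)^b\le e^{-b/30}. \tag{8}$$

Now let $\alpha>3/4$. Bound $2d$ of the factors $1-\beta$ by $b\lambda$, and the others by $\exp(-(3/4)^b)$. For $b\ge200$ this gives
$$\xi^2\le(9b^2)^d\,2^b\exp\big(-(2^b-1-2d)(3/4)^b\big)\le e^{-b/30}.$$

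Hence $\kappa\ge d+1>b/200$. For fixed $0<p_{\rm out}<p_{\rm in}<1$, condition (2) fails only for bounded $b$, and there $\kappa\ge1$ gives the stated order.

**(c) Faint targeting.** Approximate each $x_T$ within $1/(4s)$ by a polynomial $p_T$. Then $P=\sum_Tp_T-1/2$ satisfies $(2f-1)P>0$. By (4) it can be taken of degree $O(\sqrt{w\ln2s})$. Together with (7) and part (b), this gives $\kappa\le C\Lambda$.

For the lower bound, take $c$ from Lemma 4, and let $d=\lceil c\Lambda\rceil-1$ and $F=F_{s,w}$. We show that $F$ is $d$-concealable at every rate. We may assume $d\ge1$. Then $c\le1/4$ implies $d<w$ and $2d<s-1$.

In Lemma 3, $\xi^2=O(\alpha^{2w-2d})$ as $\alpha\to0$, and $\xi^2=O((1-\alpha)^{s-1-2d})$ as $\alpha\to1$. So $4\xi\le\min\{\theta,1-\theta\}$ outside some compact interval $I\subset(0,1)$ that depends only on $s,w,\theta$. At those rates $F$ is $d$-concealable whenever $\gamma\le\min\{\theta,1-\theta\}$.

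For rates in $I$ we use Stiemke's lemma: if a subspace meets a closed orthant only at zero, its orthogonal complement meets the interior of that orthant. By Lemma 4, there is thus a function $\psi$ with $(2F-1)\psi>0$ and $\sum_x\psi(x)P(x)=0$ whenever $\deg P\le d$.

Choose $t>0$ so small that $g_\alpha=\theta+t\psi/\mu_\alpha$ has values in $[0,1]$ for all $\alpha\in I$. Each $g_\alpha$ is $d$-flat at $\alpha$, and it is admissible once $\gamma\le2t\min|\psi|$. So $\kappa\ge d+1\ge c\Lambda$ for small $\gamma$.

**(d) One rate.** For the upper bound, take any term $T$ and apply (7) to
$$P=\alpha^{-|T|}x_T-(1-\alpha)^{-|H|}\prod_{i\in H}(1-x_i).$$
Both parts have mean 1. The first is supported where $f=1$, and the second where $f=0$.

Next suppose that $r=\alpha/(1-\alpha)\le p_{\rm out}/p_{\rm in}$. Take $f=x_1\cdots x_w$, let $z$ count the absent inputs among these $w$, and set
$$g=p_{\rm out}+\gamma\,\frac{(-r)^z-r^2}{1-r^2}.$$
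At $z=0$ we get $g=p_{\rm in}$. For $z\ge1$ we get $0\le p_{\rm out}-\gamma r/(1-r)\le g\le p_{\rm out}$. So $g$ is admissible. It is $(w-1)$-flat, because $(-r)^z=\prod_i(x_i-r(1-x_i))$ is a product of $w$ independent factors of mean zero. Hence $\kappa_\alpha\ge w$.

Finally, let $b=\min\{s,w\}$ and $d=\lfloor b/200\rfloor$, and assume (2). For $\alpha\le1/2$, Lemma 3 and (8) with $a=1$ show that the conjunction of $b$ inputs is $d$-concealable. For $\alpha>1/2$, take the function $g$ just obtained at rate $1-\alpha$. Then $1-g(\mathbf1-x)$ is $d$-flat at $\alpha$ and lies within $2e^{-b/60}$ of the disjunction of $b$ inputs. In both cases $\kappa_\alpha>b/200$. ∎

## 6. ACKNOWLEDGEMENTS

The model is from [11]. Ducoffe's thesis [10] develops it further and, as we recall it, gives faster algorithms under additional conditions on the ratio and the oracle. We have not compared its constants with ours and claim no priority for the regime of Theorem 4(a).

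We also borrow several techniques:

- Sampling at several rates comes from [4].
- Growing a set of relevant inputs follows [17] and the "leap" viewpoint of [3]. The second-moment argument in Theorem 3 is standard and appears in similar form in [3].
- Lemma 3 builds on the use of duality, hypercontractivity and disjoint-term formulas in [8].
- Sign-matching polynomials were applied to bounded label noise in [9]. The polynomials in the upper bounds of Theorem 4(b) and (c) follow [16] and [13].
- Correlated pairs come from [6], and Theorem 5 is close in spirit to [5].
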